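\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\title{Lottery Dominant Resource Fairness:\\
Pareto Efficiency with Strategy-Proofness in Expectation\\
for Bounded Indivisible Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dominant Resource Fairness (DRF) is fair, Pareto efficient and strategy-proof when tasks are divisible. When they are indivisible, no deterministic mechanism keeps all three properties. We show that a lottery can keep them while staying close to DRF. Suppose that each task takes at most a fraction $\delta$ of any of $m$ resources, and that its fractional demands are within a factor $1/\alpha$ of one another, where $\delta$ and $\alpha$ are announced in advance. For up to $\alpha/((m+1)\delta)$ users, we give a mechanism that is exactly strategy-proof and envy-free in expectation, and exactly Pareto efficient in every outcome. Each user's shortfall from her DRF share has an exponential tail of scale $O(m\delta/\alpha)$, independently of the number of users. Users may both split and pool the resources they receive. For $\sqrt{\delta}\le\alpha\le 1/8$ the order $\delta/\alpha$ is optimal, already with two users and three resources, and neither restriction on the tasks can be removed. For fixed $m$, a rational variant of the mechanism runs in pseudo-polynomial time. We also give polynomial-time lotteries, strategy-proof in expectation, whose efficiency and accuracy hold with certainty: one for a fixed number of resources with bounded integer demands, and one for a single resource with small tasks.
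\end{abstract}

\section{Introduction}
\label{introduction}

Dominant Resource Fairness (DRF) divides several resources among users who need them in different proportions, by equalising the largest fraction of a resource that each user holds \cite{ghodsi}. Its appeal is that it leaves no usable capacity idle, creates no envy, and rewards no misreport.

These guarantees concern divisible tasks, whereas a scheduler launches whole ones. Parkes, Procaccia and Shah \cite{parkes} proved that with whole tasks no deterministic mechanism is strategy-proof, Pareto efficient and fair. Metin \cite{metin} exhibits the conflict in the algorithms themselves. The DRF loop can be exploited by a user who reports a multiple of her demand and runs several tasks in each slot. Precomputed DRF (PDRF), proposed in the same study, resists this by rounding the divisible allocation down, but in the reported experiments it leaves almost half of the users one task short. The residual capacity is then handed out by a heuristic, for which no incentive guarantee is given.

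We ask whether the residual capacity can be handed out \emph{completely}, with \emph{no} incentive to misreport, and without moving far from DRF. Randomisation is a natural tool, but each obvious use of it meets only two of these requirements. Unbiased rounding of DRF on a slightly reduced capacity leaves room for further tasks. Filling that room greedily loses the incentive guarantee. Max-min fairness over all lotteries may give the whole cluster to one user in every outcome, however small the tasks are.

Our main contribution is a mechanism that meets all three, which we call Lottery Dominant Resource Fairness (LDRF). It applies when each task has dominant share at most $\delta$ and needs every resource in a fraction at least $\alpha$ times that share. For $n\le\alpha/((m+1)\delta)$ users and $m$ resources, Theorem \ref{main} shows that LDRF is strategy-proof and envy-free in expectation, that all its outcomes are Pareto efficient, and that
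\[
\Pr[\,\text{user $i$ receives at most } \lambda-\delta-z\,]\le 4e^{-z/\rho},
\qquad \rho=(m+28)\,\delta/\alpha ,
\]
where $\lambda$ is the share given by divisible DRF. For fixed $m$ and $\alpha$, the expected error is thus a constant number of tasks of size $\delta$, however large the cluster is.

LDRF is max-min fairness over lotteries, with one exponential moment constraint per user. Lower limits on shares fit well with efficiency, since an extra task never violates them. They threaten strategy-proofness, since they are tested on reported demands and a misreport can loosen them. The main step of the proof (Lemma \ref{key}) shows that, for the exponential constraint, a user cannot gain enough in this way to cover what she loses by receiving resources in the wrong units.

The restrictions on tasks are necessary. Without a size limit, every strategy-proof and efficient lottery is all-or-nothing on some two-user instances with arbitrarily small tasks (Proposition \ref{limit}). With one, an expected shortfall of order $\min\{\delta/\alpha,\sqrt\delta\}$ is still unavoidable for two users and three resources (Theorem \ref{lower}).

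Section \ref{related} reviews earlier work and Section \ref{models} sets up the models. Section \ref{observation} presents the observation that shapes the design, and Section \ref{ldrf} defines LDRF. Section \ref{bounds} proves the upper and lower bounds. Section \ref{complexity} treats computation, including the two polynomial-time cases. Sections \ref{discussion} and \ref{conclusion} discuss limitations and conclude.

\section{Related Work}
\label{related}

DRF is due to Ghodsi and colleagues \cite{ghodsi}. Our utility model is that of Parkes and colleagues \cite{parkes}, in which a user runs as many whole tasks as fit in her bundle. They show that a deterministic, strategy-proof and Pareto efficient mechanism can guarantee neither sharing incentive nor envy-freeness up to one task. Their Sequential Min-max algorithm obtains the other properties by giving up strategy-proofness. Inamdar, Jain and Pandey \cite{inamdar} extend its fairness and efficiency guarantee to allocations that assign every unit, and PDRF has been extended to arriving and departing users \cite{dynamic}.

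The closest study is by Friedman, Ghodsi and Psomas \cite{friedman}. In a model where jobs are isolated in containers, they take a weighted max-min point of the convex hull of the feasible allocations, and obtain fairness, efficiency and strategy-proofness in expectation. They derive approximate guarantees for single outcomes by averaging over many machines, using the Shapley--Folkman--Starr theorem. We take the idea of max-min over lotteries from them. In our setting there is one pool, so there are no machines to average over, and a user may split or pool what she receives. The incentive properties of lexicographic max-min lotteries are also known from other settings \cite{bogomolnaia,kurokawa,arbiv}.

Lavi and Swamy \cite{lavi} obtain truthfulness in expectation by scaling down a fractional solution and writing it as a lottery, at a cost in efficiency. Feige and Tennenholtz \cite{feige} divide one good truthfully under arbitrary utilities, with a guarantee on expected utility. Guarantees that hold both in expectation and in every outcome have been studied for indivisible goods \cite{aziz}, recently together with truthfulness \cite{babaioff}. Echenique, Erlanson and Vakarova \cite{echenique} give efficient random assignments in which envy and the gain from manipulation vanish as the population grows. To our knowledge, no earlier mechanism for the model of \cite{parkes} combines exact strategy-proofness in expectation, exact efficiency and outcomes close to DRF.

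\section{Related Models}
\label{models}

\subsection{DRF and PDRF}

There are $n\ge2$ users and $m$ resources with capacities $r_j>0$. One task of user $i$ demands $d_{ij}\ge0$ of resource $j$, and her vector $d_i$ is nonzero. Her dominant share per task and her normalised demands are
\[
s_i=\max_j \frac{d_{ij}}{r_j},\qquad a_{ij}=\frac{d_{ij}}{r_js_i}\in[0,1].
\]
If she is allocated $g_i$ tasks, she receives the bundle $g_id_i$, and her \emph{share} is $y_i=g_is_i$. We describe allocations by their shares. The feasible ones form the finite set
\[
F(d)=\Big\{y:\ y_i\in s_i\Z_{\ge0}\text{ for all }i,\quad \sum_i a_{ij}y_i\le1\text{ for all }j\Big\}.
\]
An allocation $y$ is \emph{Pareto efficient} if no other $z\in F(d)$ has $z\ge y$. The largest share that divisible tasks would allow all users to hold at once is
\[
\lambda=\frac{1}{\max_j\sum_i a_{ij}},\qquad \frac1n\le\lambda\le\frac mn .
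\]
When demands are positive, divisible DRF gives everyone $\lambda$. Write $\lfloor x\rfloor_i=s_i\lfloor x/s_i\rfloor$. PDRF gives user $i$ the share $\lfloor\lambda\rfloor_i$. The DRF loop, stopped at the first task that does not fit, gives shares within $\max_i s_i$ of $\lambda$ \cite{metin}. We therefore measure accuracy against $\lambda$.

\subsection{Lotteries}

The utility of user $i$ for a bundle $b$ is the number of her tasks that fit in it, expressed as a share:
\begin{equation}
\label{utility}
U_i(b)=s_i\min_{j:\,d_{ij}>0}\lfloor b_j/d_{ij}\rfloor\ \le\ \max_j b_j/r_j .
\end{equation}
This covers both inflation, where several tasks run in one reported slot, and deflation, where several reported slots are pooled for one task.

A \emph{mechanism} maps each reported profile $d$ to a lottery over $F(d)$. It is \emph{strategy-proof} if, whatever the others report, no user can raise her expected utility by misreporting. It is \emph{envy-free} if no user has a higher expected utility for another user's bundle than for her own. It is \emph{efficient} if every outcome of positive probability is Pareto efficient. When demands are restricted to a class, true and reported demands both range over that class.

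We will use one consequence of \eqref{utility} several times. Suppose that user $i$ misreports, turning $d$ into $d'$, and let $y'\in F(d')$. Obtain $y$ from $y'$ by replacing $y'_i$ with her true utility for her bundle. Her true tasks fit in that bundle, so
\begin{equation}
\label{convert}
y\in F(d),\qquad y_i\le y'_i,\qquad y_k=y'_k\quad(k\ne i).
\end{equation}

We also need a standard rounding fact, in the manner of Beck and Fiala \cite{beck}.

\begin{lemma}
\label{rounding}
Let all $s_i\le\delta$ and let $z\in\R^n_{\ge0}$. There is a random vector $y$ with $\E y=z$, in which each $y_i$ is $z_i$ rounded up or down to a multiple of $s_i$, and which always satisfies $|\sum_i a_{ij}(y_i-z_i)|\le m\delta$ for all $j$.
\end{lemma}

\begin{proof}
Consider the vectors whose coordinates lie between the two roundings of those of $z$, and which put the same load as $z$ on each resource. They form a polytope, and each vertex has at most $m$ unrounded coordinates. Draw a vertex with mean $z$, then round its remaining coordinates without bias.
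\end{proof}

\subsection{The Max-min Lottery}
\label{maxmin}

The vectors of expected shares form the convex hull $H(d)$ of $F(d)$. Let $u\in H(d)$ maximise the smallest coordinate, then the second smallest, and so on. A \emph{max-min lottery} is any lottery with mean $u$. The next proposition adapts a known argument \cite{friedman,kurokawa} to our model.

\begin{proposition}
\label{leximin}
For arbitrary demands, a mechanism that returns a max-min lottery is strategy-proof, envy-free and efficient. Every expected share is at least $\lambda-\max_i s_i$.
\end{proposition}

\begin{proof}
The vector $u$ has the following property:
\begin{equation}
\label{M}
\text{if } z\in H(d)\text{ and }z_k>u_k,\text{ then }z_l<u_l\le u_k\text{ for some }l.
\end{equation}
Otherwise a small step from $u$ towards $z$ would be a lexicographic improvement. Only one vector has this property. Indeed, if $u\ne z$ both had it, take a coordinate where they differ with $\min\{u_k,z_k\}$ least, say with $u_k<z_k$. Then \eqref{M} produces one with a smaller minimum.

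Efficiency follows from \eqref{M}, and the bound on shares follows by comparison with PDRF. Suppose that user $i$ has expected utility $v>u_i$ for the bundle of user $k$. Then $u_k\ge v>u_i$ by \eqref{utility}. Giving that bundle to $i$ and nothing to $k$ contradicts \eqref{M}. This proves envy-freeness.

Finally, suppose that a misreport by $i$ gives the max-min vector $u'$ and true expected utility $v>u_i$. By \eqref{convert}, $z=(v,u'_{-i})\in H(d)$ and $v\le u'_i$. By \eqref{M}, some $l\ne i$ has $u'_l<u_l\le u_i$. Among the users $k\ne i$ with $u_k\ne u'_k$, choose one with $c=\min\{u_k,u'_k\}$ least. Then $c<u_i<u'_i$. If $c=u_k$, applying \eqref{M} to $z$ gives $l\ne i$ with $u'_l<u_l\le c$. If $c=u'_k$, applying \eqref{M} at the reported profile to $(0,u_{-i})$ gives $l\ne i$ with $u_l<u'_l\le c$. Both contradict the choice of $c$.
\end{proof}

\section{The Need for a Lottery and for a Size Limit}
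\label{observation}

Proposition \ref{leximin} says nothing about the fairness of a single outcome. The following observation shows how bad that can be, and what any remedy has to use.

\begin{proposition}
\label{limit}
Consider a strategy-proof and efficient mechanism for two users and one resource of capacity $1$, accepting all demands in $(0,\delta]$.
\begin{enumerate}
\item[(a)] If $K\ge1/\delta$ is an integer and $k,l$ are coprime, then at the demands $(\frac1{Kk},\frac1{Kl})$ every outcome divides the whole resource into multiples of $1/K$.
\item[(b)] If the mechanism is deterministic, then for every integer $K\ge1/\delta$ it gives the whole resource to one user at the demands $(\frac1K,\frac1K)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $u_1,u_2$ be the expected shares at $(\frac1K,\frac1K)$, so that $u_1+u_2=1$. Take any positive integers $k,l$. At $(\frac1K,\frac1{Kl})$, an efficient outcome uses the whole resource, so the share of user 2 is a multiple of $1/K$. She could use all of it if her true demand were $1/K$. Hence her expected share is at most $u_2$, and that of user 1 is at least $u_1$.

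At $(\frac1{Kk},\frac1{Kl})$, user 1 can report $1/K$ and use all she receives. So she expects at least $u_1$ there, and in the same way user 2 expects at least $u_2$. The expected shares are therefore exactly $u_1,u_2$, and every outcome uses the whole resource. In task counts, $g_1l+g_2k=Kkl$. If $k$ and $l$ are coprime, then $k$ divides $g_1$, which proves (a).

For (b), the shares at $(\frac1K,\frac1K)$ and at $(\frac1{K+1},\frac1{K+1})$ both equal the shares when each user demands $\frac1{K(K+1)}$. They are multiples of both $1/K$ and $1/(K+1)$, so they are $0$ and $1$.
\end{proof}

By (b), some randomness is needed. By (a) with $K=1$, a mechanism that accepts tasks of every size gives everything to one user at $(1/k,1/l)$, however large the coprime integers $k,l$ are. This applies to the max-min lottery. If instead $\delta=1/K$ with $K$ odd, some user falls at least $\delta/2$ short of one half in every outcome. The attainable accuracy thus depends on the announced limit $\delta$, even when the submitted tasks are far smaller.

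\section{Lottery Dominant Resource Fairness}
\label{ldrf}

Fix $\delta>0$ and $0<\alpha\le1$. Call a demand \emph{$(\delta,\alpha)$-regular} if
\[
s_i\le\delta\qquad\text{and}\qquad a_{ij}\ge\alpha\ \text{ for all }j.
\]
Tasks may be arbitrarily small. With one resource, we can take $\alpha=1$. Set $\rho=(m+28)\delta/\alpha$.

Given regular reports $d$, LDRF solves the following problem over numbers $t$ and lotteries on $F(d)$, and draws the allocation $y$ from an optimal lottery:
\begin{equation}
\label{program}
\begin{aligned}
&\max\ t && && \text{Maximise the common level}\\
&\E\, y_i\ge t && (i=1,\dots,n) && \text{Share constraints}\\
&\E\, e^{(t-y_i)/\rho}\le4 && (i=1,\dots,n) && \text{Tail constraints}
\end{aligned}
\end{equation}
Ties between optimal lotteries may be broken in any way.

The PDRF allocation satisfies the constraints with $t=\lambda-\delta$. Averaging the capacity constraints shows that $t\le\lambda$ for every solution. By compactness the optimum exists, and
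\begin{equation}
\label{level}
\lambda-\delta\le t\le\lambda .
\end{equation}

\section{Properties and Bounds for LDRF}
\label{bounds}

In Sections \ref{lemmas} and \ref{theorem} we assume $n(m+1)\delta\le\alpha$, so that
\begin{equation}
\label{room}
\lambda\ge 1/n\ge(m+1)\delta/\alpha .
\end{equation}
Fix a regular profile $d$ with optimal level $t$. For any real vector $y$, put $\varphi_i(y)=e^{(t-y_i)/\rho}$.

\subsection{Lemmas}
\label{lemmas}

We first attach multipliers to the constraints of \eqref{program}.

\begin{lemma}
\label{prices}
There are $w,\nu\in\R^n_{\ge0}$ with $\sum_i w_i=1$ such that
\begin{equation}
\label{dual}
\sum_i w_i(y_i-t)\le\sum_i\nu_i\big(\varphi_i(y)-4\big)\qquad\text{for all }y\in F(d).
\end{equation}
\end{lemma}

\begin{proof}
Map each $y\in F(d)$ to the point of $\R^{2n}$ with coordinates $y_i-t$ and $4-\varphi_i(y)$. The convex hull of these points misses the open positive orthant, since otherwise $t$ could be raised. A separating hyperplane gives a nonzero pair $(w,\nu)\ge0$ satisfying \eqref{dual}. At the PDRF allocation every $\varphi_i$ is at most $e^{\delta/\rho}<4$, so $w=0$ is impossible. We may therefore normalise $w$.
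\end{proof}

Next, no user has zero weight, and no user has nearly all the weight.

\begin{lemma}
\label{weights}
For every user $i$, we have $0<w_i\le1-\alpha/4$.
\end{lemma}

\begin{proof}
Call $y\in F(d)$ \emph{safe} if $y_k\ge\lambda-\rho$ for all $k$. Since $t\le\lambda$, a safe allocation has $\varphi_k(y)\le e<4$ for all $k$. Hence \eqref{dual} gives
\begin{equation}
\label{safe}
\sum_k w_ky_k\le\lambda\qquad\text{for every safe }y.
\end{equation}

For the upper bound, start from the shares $\lambda$, raise user $i$ by $2\delta$, and lower each other user by $2\delta/\alpha$. The shares stay nonnegative by \eqref{room}. On each resource, user $i$ takes at most $2\delta$ more and any one other user frees at least $2\delta$. Rounding down gives a safe allocation with $y_i\ge\lambda+\delta$ and $y_k\ge\lambda-3\delta/\alpha$ for $k\ne i$. By \eqref{safe}, $w_i\le3(1-w_i)/\alpha$. Therefore $1-w_i\ge\alpha/(3+\alpha)\ge\alpha/4$.

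For the lower bound, apply Lemma \ref{rounding} to the users $k\ne i$ with targets $\lambda+\delta/n$. On each resource, their load exceeds their load at level $\lambda$ by at most $(m+1)\delta$. Give user $i$ the share $\lfloor\lambda-(m+1)\delta/\alpha\rfloor_i$, which is nonnegative by \eqref{room}. This frees at least $(m+1)\delta$ of each resource, so every outcome is feasible. Every outcome is also safe, because $(m+2)\delta/\alpha\le\rho$. If $w_i=0$, then $\E\sum_kw_ky_k=\lambda+\delta/n$, contradicting \eqref{safe}.
\end{proof}

After a misreport, the tail constraints are tested on the reported shares $y'$, while the users obtain the true shares $y\le y'$. The next lemma says that \eqref{dual} survives this mismatch with a small linear error. This is not immediate, since the slope of $\varphi_i$ is exponentially large at very unequal allocations. The idea is that such an allocation has a large slack in \eqref{dual}: moving it towards $\lambda$ shrinks the exponential terms much faster than the linear ones.

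\begin{lemma}
\label{key}
Let $y\in F(d)$, let $y'\ge y$ be any real vector, and let $\ell=\max_k(y'_k-y_k)$. Then
\[
\sum_k w_k(y_k-t)\le\sum_k\nu_k\big(\varphi_k(y')-4\big)+\frac{7\delta}{\rho}\,\ell .
\]
\end{lemma}

\begin{proof}
Put
\[
G=\sum_kw_k(y_k-t)+4\sum_k\nu_k,\qquad \Phi=\sum_k\nu_k\varphi_k(y').
\]
We must show that $G\le\Phi+7\delta\ell/\rho$. Since $\varphi_k(y)\le e^{\ell/\rho}\varphi_k(y')$, applying \eqref{dual} at $y$ gives a first estimate:
\begin{equation}
\label{first}
G\le e^{\ell/\rho}\,\Phi .
\end{equation}

For a second estimate, let
\[
\beta=\frac1{2+4\ell/\rho}\le\frac12,\qquad z_k=\big\lfloor\beta y_k+(1-\beta)\lambda\big\rfloor_k .
\]
The capacity constraints are linear, so $z\in F(d)$. As $\lambda\ge t$,
\begin{equation}
\label{shrink}
z_k-t\ \ge\ \beta(y_k-t)-\delta\ \ge\ \beta(y'_k-t)-\beta\ell-\delta .
\end{equation}
We have $(\beta\ell+\delta)/\rho\le\frac14+\frac1{28}=\frac27$. Consequently
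\begin{equation}
\label{root}
\varphi_k(z)\le e^{2/7}\varphi_k(y')^\beta\le\sqrt2\,\varphi_k(y')^\beta .
\end{equation}
Now $\sqrt2\le2^{2-3\beta}$, so the weighted inequality of arithmetic and geometric means gives
\[
\varphi_k(z)\le\Big(\frac{\varphi_k(y')}2\Big)^{\beta}4^{1-\beta}\le\beta\,\frac{\varphi_k(y')}2+4(1-\beta).
\]
Substituting this and the first inequality of \eqref{shrink} into \eqref{dual} at $z$ yields
\[
\beta\sum_kw_k(y_k-t)-\delta\le\beta\Big(\frac\Phi2-4\sum_k\nu_k\Big).
\]
Dividing by $\beta$, we obtain
\begin{equation}
\label{second}
G\le\frac\Phi2+2\delta+\frac{4\delta\ell}\rho .
\end{equation}

If $\Phi\ge4\delta$, then \eqref{second} gives $G\le\Phi+4\delta\ell/\rho$. If $\ell\ge\rho$, it gives $G\le\Phi+6\delta\ell/\rho$. In the remaining case $\Phi<4\delta$ and $\ell<\rho$. Then $e^{\ell/\rho}\le1+(e-1)\ell/\rho$, and \eqref{first} gives $G\le\Phi+4(e-1)\delta\ell/\rho$. Since $4(e-1)<7$, the claim holds in all cases.
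\end{proof}

\subsection{Main Theorem}
\label{theorem}

\begin{theorem}
\label{main}
Let $n(m+1)\delta\le\alpha\le1$ and $\rho=(m+28)\delta/\alpha$. On $(\delta,\alpha)$-regular demands, LDRF is strategy-proof and envy-free in expectation, and every outcome is Pareto efficient. All users have the same expected share, which lies in $[\lambda-\delta,\lambda]$. For every user $i$ and every $z\ge0$,
\[
\boxed{\ \Pr[\,y_i\le\lambda-\delta-z\,]\le4e^{-z/\rho},\qquad \E\,|y_i-\lambda|\le4\rho .\ }
\]
\end{theorem}

\begin{proof}
\emph{Equal shares.} Take expectations in \eqref{dual} under the LDRF lottery. The constraints of \eqref{program} give
\[
0\le\sum_iw_i(\E y_i-t)\le\sum_i\nu_i\big(\E\varphi_i(y)-4\big)\le0 .
\]
Every $w_i$ is positive, so $\E y_i=t$ for all $i$. The range of $t$ is given by \eqref{level}.

\emph{Efficiency.} The same chain shows that \eqref{dual} is tight at every outcome of positive probability. Passing to a dominating allocation would raise its left side strictly and would not raise its right side. Hence no dominating allocation is feasible.

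\emph{Envy-freeness.} By \eqref{utility}, the expected utility of user $i$ for the bundle of user $k$ is at most $\E y_k=t=\E y_i$.

\emph{Strategy-proofness.} Let user $i$ submit another regular demand. Let $t'$ be the resulting level and $y'$ the random vector of reported shares. The first step, applied to the reported profile, gives $\E y'_k=t'$ for all $k$. Now let $y\in F(d)$ be the true shares as in \eqref{convert}, and put $\ell=y'_i-y_i\ge0$. Her expected utility is $t'-\E\ell$, and we must show that it is at most $t$.

This is clear if $t'\le t$. If $t'>t$, the tail constraints of the reported profile give
\[
\E\varphi_k(y')\le\E\,e^{(t'-y'_k)/\rho}\le4\qquad\text{for all }k.
\]
Take expectations in Lemma \ref{key}, with the multipliers of the true profile. We obtain
\[
t'-t-w_i\,\E\ell\ \le\ \frac{7\delta}\rho\,\E\ell\ \le\ \frac\alpha4\,\E\ell .
\]
By Lemma \ref{weights}, $w_i+\alpha/4\le1$. Hence $t'-\E\ell\le t$.

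\emph{Accuracy.} We return to the truthful lottery. Markov's inequality and the tail constraint give $\Pr[y_i\le t-z]\le4e^{-z/\rho}$, and $t\ge\lambda-\delta$. Write $x_+=\max\{x,0\}$. Since $e^{(t-y_i)_+/\rho}\le1+\varphi_i(y)$, Jensen's inequality gives $\E(t-y_i)_+\le\rho\ln5$. As $\E y_i=t$, it follows that $\E|y_i-\lambda|\le2\rho\ln5+\delta\le4\rho$.
\end{proof}

By a union bound, with probability at least $1-\varepsilon$ all users simultaneously receive at least $\lambda-\delta-\rho\ln(4n/\varepsilon)$.

The condition on $n$ excludes only clusters in which the fair share is itself a few tasks. If it fails, then $\lambda\le m/n<m\rho$. The max-min lottery is then strategy-proof, envy-free and efficient, and it satisfies the tail bound trivially with $m\rho$ in place of $\rho$.

\subsection{No Bound of Smaller Order}

The factor $1/\alpha$ in Theorem \ref{main} cannot be avoided, even if envy-freeness is given up.

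\begin{theorem}
\label{lower}
Let $\alpha\le1/8$ and $\delta\le1/16$. For every strategy-proof and efficient mechanism for two users, three resources and $(\delta,\alpha)$-regular demands, there are a profile and a user $i$ with
\[
\boxed{\ \E(\lambda-y_i)_+\ge\frac1{64}\min\Big\{\frac\delta\alpha,\ \sqrt\delta\Big\}.\ }
\]
\end{theorem}

\begin{proof}
Put
\[
h=\Big\lfloor\min\Big\{\frac1{8\alpha},\frac1{4\sqrt\delta}\Big\}\Big\rfloor\ge1,\qquad
K=\lceil1/\delta\rceil\ge16h^2,\qquad
R=K-h+\frac{K+h}{4h}.
\]
Then $K\le R\le5K/4\le2/\delta$. Choose units in which the capacities are $\langle R,R,2K\rangle$, and consider the demands
\[
d_A=\Big\langle1,\frac1{8h},1\Big\rangle,\qquad
d_B=\Big\langle\frac1{8h},1,1\Big\rangle,\qquad
d'_A=\Big\langle1,\frac1{4h},1\Big\rangle .
\]
All three are regular, with dominant share $1/R$ per task.

At $(d_A,d_B)$, the third resource allows at most $2K$ tasks, so one user expects at most $K$. The profile is symmetric, so we may assume that it is A. Each task allocated for the report $d'_A$ can host a task of $d_A$. Strategy-proofness therefore gives $\E g_A\le K$ at $(d'_A,d_B)$ as well. We now work at this second profile.

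The task counts $(K+h,K-h)$ are feasible. They fill the second and third resources exactly, and they fit in the first because $K\ge16h^2$. So an efficient outcome with $g_B\le K-h$ has $g_A\ge K+h$. An outcome with $g_B\ge K-h+1$ has $g_A\le K-3h$, because of the second resource. In both cases
\[
(K-h-g_A)_+\ge\tfrac12(K+h-g_A).
\]
Taking expectations gives $\E(K-h-g_A)_+\ge h/2$. Both users can run $K-h$ tasks at once, so $\lambda\ge(K-h)/R$. Hence $\E(\lambda-y_A)_+\ge h/(2R)\ge h\delta/4$. The bound follows because $h$ is at least half of the minimum that defines it.
\end{proof}

For two users, three resources and $\sqrt\delta\le\alpha\le1/8$, Theorems \ref{main} and \ref{lower} show that the least attainable worst-case expected shortfall is $\Theta(\delta/\alpha)$.

If the restriction involving $\alpha$ is dropped, the exponential tail is lost as well. Take capacities $\langle K,K,2K-1\rangle$ and demands $\langle1,0,1\rangle$ and $\langle0,1,1\rangle$, with $\delta=1/K$. One user, say the first, expects at most $K-\frac12$ tasks. By strategy-proofness this remains so when her demand is $\langle1,1/K,1\rangle$. The only efficient task counts are then $(K,K-1)$ and $(0,K)$. So she receives nothing with probability at least $\delta/2$, although $\lambda\ge1-\delta$.

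\section{Complexity Analysis}
\label{complexity}

In this section all data are rational, and a draw from a given rational distribution counts as one operation. We use the fact that, in fixed dimension, the vertices of the convex hull of the integer points of a rational polytope can be listed in polynomial time \cite{hartmann}.

\subsection{Computing LDRF}

Exact strategy-proofness calls for an exact optimum, so we replace the exponential by a piecewise linear function. Let $\kappa=1+\delta/\rho\le30/29$. Let $\psi(j\delta)=\kappa^{-j}$ for integers $j$, with $\psi$ linear in between. Use the tail constraints $\E\,\psi(y_i)\le4\psi(t)$, and redefine $\varphi_i(y)=\psi(y_i)/\psi(t)$.

Apart from the accuracy bounds, the proofs above use three properties of $\varphi_i$.
\begin{enumerate}
\item It is continuous, decreasing in $y_i$, increasing in $t$, and equal to $1$ at $y_i=t$. This clearly still holds.
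\item Lowering $y_i$ by $\ell$ multiplies it by at most $e^{\ell/\rho}$. This holds because $|\psi'|/\psi\le1/\rho$.
\item It satisfies the outer inequality of \eqref{root}. Put $\rho'=\delta/\ln\kappa\in[\rho,\rho+\delta]$. Then $e^{-x/\rho'}\le\psi(x)\le\kappa e^{-x/\rho'}$, so \eqref{shrink} gives $\varphi_k(z)\le\kappa^{3/2}e^{2/7}\varphi_k(y')^\beta$, and $\kappa^{3/2}e^{2/7}<\sqrt2$.
\end{enumerate}
So this variant is strategy-proof, envy-free and efficient under the hypotheses of Theorem \ref{main}. Markov's inequality gives the tail bound $5e^{-z/(\rho+\delta)}$.

By \eqref{level}, $t$ lies in one of two known intervals on which $\psi$ is linear. The variant is therefore solved by two linear programs. For integer demands and capacities, form the layered network whose nodes record a user index and the capacity used so far, and whose arcs choose that user's task count. Lotteries correspond to unit flows, and all constraints are linear in the flow. For fixed $m$, the variant is thus computed exactly in pseudo-polynomial time, as is the DRF loop.

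\subsection{Bounded Integer Demands}

The experiments of \cite{metin} use small integer demands and large capacities. In that regime the max-min lottery can itself be concentrated, and zero demands cause no difficulty.

\begin{theorem}
\label{integer}
Let the capacities be integers and let all $d_{ij}\in\{0,\dots,D\}$. Put $\Gamma=(2mD+1)^m$. There is a strategy-proof, envy-free and efficient mechanism in which every outcome gives each user a task count within $\Gamma$ of its expectation, and hence a share of at least $\lambda-(\Gamma+1)\max_is_i$. For fixed $m$ and $D$, it uses $O(n)$ arithmetic operations, plus time polynomial in $\log n$ and $\log\max_jr_j$.
\end{theorem}

\begin{proof}
By Proposition \ref{leximin}, it suffices to construct a suitable max-min lottery. Group the users into fewer than $(D+1)^m$ types by their demand vectors. Since the vector satisfying \eqref{M} is unique, users of one type have equal expected shares. Any total for a type can be dealt out to its members cyclically from a uniformly random starting point, which gives them equal expectations. We may therefore work with the vector $X$ of total task counts of the types. Let $\bar X$ be its max-min expectation.

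Let $A$ be the matrix whose columns are the demands of the types, followed by an identity matrix. Feasible vectors $X$, extended by the idle capacities, are the nonnegative integer solutions of $Ax=r$. We use the following bound on Graver bases \cite{eisenbrand}. If an integer matrix has $m$ rows and entries of absolute value at most $D$, then every integer vector $v$ in its kernel is a sum of integer kernel vectors of $\ell_1$-norm at most $(2mD+1)^m$, each of whose coordinates is zero or has the sign of the same coordinate of $v$.

Among the lotteries with mean $\bar X$, take one minimising $\E\|X\|_2^2$. Suppose that two of its outcomes $X,X'$ differ by more than $\Gamma$ in some coordinate. Decompose the difference of their extensions as above. At least two summands are nonzero in that coordinate. Let $q$ be one of them, restricted to the type coordinates. The extensions of $X-q$ and $X'+q$ lie coordinatewise between those of $X$ and $X'$, so both vectors are feasible. Moreover,
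\[
\|X\|_2^2+\|X'\|_2^2-\|X-q\|_2^2-\|X'+q\|_2^2=2\langle q,\,X-X'-q\rangle>0 .
\]
Moving a little probability from $X,X'$ to $X-q,X'+q$ keeps the mean and contradicts minimality. Hence all outcomes are within $\Gamma$ of $\bar X$ in every coordinate. A user who is alone in her type deviates by at most $\Gamma$ tasks, and any other user by at most $\Gamma/2+1\le\Gamma$.

For fixed $m$ and $D$ the dimension is bounded. We list the vertices of the convex hull of the feasible totals, and find the lexicographic max-min vector of per-member shares by a bounded number of linear programs. This gives $\bar X$, because \eqref{M} is inherited by the types and determines the vector. One more linear program writes $\bar X$ as an average of the boundedly many feasible integer points within distance $\Gamma$. Grouping and dealing take $O(n)$ operations.
\end{proof}

This error does not grow with the capacities. Unlike the error of LDRF, it does grow when demands are measured in finer units.

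\subsection{A Single Resource}

With one resource, we can have polynomial time and a sure bound for arbitrarily fine demands. We do not claim envy-freeness for this mechanism.

\begin{theorem}
\label{single}
Let there be one resource of capacity $1$, and let demands lie in $(0,\delta]$ with $\delta\le1/(3n)$. There is a polynomial-time, strategy-proof and efficient mechanism in which every outcome gives each user a share within $4\delta$ of $1/n$.
\end{theorem}

\begin{proof}
\emph{The mechanism.} Let $b$ be a user with the smallest report among $2,\dots,n$, with ties broken by index, and put $\sigma=s_b$. Round the shares $1/n$ of the users other than $1$ and $b$ as in Lemma \ref{rounding}. This takes $O(n)$ operations: repeatedly shift share between two unrounded users, without bias, until one of them is rounded, and round the last user alone. The remaining capacity $C$ satisfies $\E C=2/n$ and $|C-2/n|\le\delta$.

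Let $k_0,\dots,k_1$ be the integers $k$ with $|k\sigma-C/2|\le2\delta$. Then
\begin{equation}
\label{window}
0\le k_0\sigma\le C/2-\delta,\qquad C/2+\delta\le k_1\sigma\le C .
\end{equation}
Put $f(k)=\lfloor(C-k\sigma)/s_1\rfloor$. Let $\hat f$ be the least concave function on $[k_0,k_1]$ that is at least $f$ at the integers. Call an integer of this interval a \emph{contact} if $\hat f=f$ there. Let $k^-\le\bar k\le k^+$ be the contacts nearest to $\bar k=C/(2\sigma)$ on each side. Draw $k\in\{k^-,k^+\}$ with mean $\bar k$. Give $k$ tasks to user $b$ and $f(k)$ tasks to user 1.

The graph of $\hat f$ is the upper boundary of a planar integer hull, so this takes polynomial time. Every share is within $\delta/2+2\delta+\delta$ of $1/n$.

\emph{Strategy-proofness.} Each user other than 1 receives an expected amount $1/n$ whatever she reports, and can use all of it if she is truthful. User 1 cannot affect $C$, $\sigma$, $k_0$ or $k_1$. Whatever she reports, $k$ has mean $\bar k$ given $C$, and she can run at most $f(k)$ tasks, where $f$ is defined by her true demand. By concavity she expects at most $\hat f(\bar k)$ tasks, which is what the truth gives her.

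\emph{Efficiency.} It suffices to show that $f(k+1)<f(k)$ for $k\in\{k^-,k^+\}$. The idle capacity is then smaller than both $s_1$ and $\sigma$, so no task fits. Suppose instead that $f(k+1)=f(k)=h$.

If $k<k_1$, then $\hat f$, being concave and nonincreasing, is constant on $[k_0,k+1]$. So $k+1$ is a contact and $f(k_0)=f(k+1)$. The latter gives $(k+1-k_0)\sigma<s_1\le\delta$, and so $k+1<\bar k$ by \eqref{window}. This contradicts the choice of $k^-$ and $k^+$.

If $k=k_1$, then $k=k^+$. Let $k'$ be the largest integer with $f(k')>h$, and put $L=k_1-k'\ge1$. From $f(k'+1)=f(k_1+1)$ we get $L\sigma<s_1$. Hence $f(k')=h+1$, and $k'>\bar k$ by \eqref{window}. If $f(x)=h+j$ for an integer $x$ and some $j\ge1$, then
\[
(k'+1-x)\sigma>(j-1)s_1\ge(j-1)L\sigma ,
\]
so $k_1-x\ge jL$. The line $x\mapsto h+(k_1-x)/L$ therefore lies on or above $f$ at $k_0,\dots,k_1$, and meets it at $k'$. So $k'$ is a contact strictly between $\bar k$ and $k^+$, again a contradiction.
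\end{proof}

\section{Discussion}
\label{discussion}

\subsection{Expectation and Time-Sharing}

Strategy-proofness and envy-freeness refer here to the expected number of tasks. They need not hold for users with other attitudes to risk. In a cluster that can be reallocated between time slots, the probabilities can be read as fractions of time. The two properties then concern long-run throughput, and efficiency holds in every slot. In the general case LDRF guarantees efficiency of each outcome, and its vector of expected shares may be dominated by that of a less concentrated lottery.

\subsection{Sharing Incentive}

Since $\lambda\ge1/n$, LDRF gives every user an expected share of at least $1/n-\delta$. Sharing incentive therefore holds in expectation up to one task of the largest permitted size, and exactly whenever $\lambda\ge1/n+\delta$. We have not shown that it can be made exact on all regular profiles together with the other properties.

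\section{Conclusion}
\label{conclusion}

For indivisible tasks of bounded size and bounded proportions, the capacity that rounding leaves idle can be allocated until no further task fits, without giving any user an expected gain from misreporting. The cost is a random deviation from DRF of order $m\delta/\alpha$, and the dependence on $\delta/\alpha$ is optimal in the worst case for $\sqrt\delta\le\alpha\le1/8$.

Two questions remain open. The first is whether the guarantees of Theorem \ref{main} can be reached in polynomial time for several resources and arbitrarily fine demands. The second is whether, with no restriction on proportions, a strategy-proof and efficient lottery can match the lower bound of order $\sqrt\delta$ on the expected shortfall.

\begin{thebibliography}{99}

\bibitem{ghodsi} A. Ghodsi, M. Zaharia, B. Hindman, A. Konwinski, S. Shenker, I. Stoica, Dominant resource fairness: Fair allocation of multiple resource types, in: NSDI, 2011.

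\bibitem{parkes} D. C. Parkes, A. D. Procaccia, N. Shah, Beyond dominant resource fairness: Extensions, limitations, and indivisibilities, ACM Transactions on Economics and Computation 3 (2015).

\bibitem{metin} S. Metin, Precomputed dominant resource fairness, arXiv:2507.08846 (2025).

\bibitem{inamdar} T. Inamdar, P. Jain, P. Pandey, Envy-free allocation of indivisible goods under Leontief preferences, arXiv:2609.28308 (2026).

\bibitem{dynamic} S. Metin, The dynamic DRF family: Rollback, catch-up, and precomputed allocation, arXiv:2612.10904 (2026).

\bibitem{friedman} E. Friedman, A. Ghodsi, C.-A. Psomas, Strategyproof allocation of discrete jobs on multiple machines, in: ACM Conference on Economics and Computation, 2014.

\bibitem{bogomolnaia} A. Bogomolnaia, H. Moulin, Random matching under dichotomous preferences, Econometrica 72 (2004).

\bibitem{kurokawa} D. Kurokawa, A. D. Procaccia, N. Shah, Leximin allocations in the real world, ACM Transactions on Economics and Computation 6 (2018).

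\bibitem{arbiv} T. Arbiv, Y. Aumann, Fair and truthful giveaway lotteries, in: AAAI, 2022.

\bibitem{lavi} R. Lavi, C. Swamy, Truthful and near-optimal mechanism design via linear programming, Journal of the ACM 58 (2011).

\bibitem{feige} U. Feige, M. Tennenholtz, On fair division of a homogeneous good, Games and Economic Behavior 87 (2014).

\bibitem{aziz} H. Aziz, R. Freeman, N. Shah, R. Vaish, Best of both worlds: Ex ante and ex post fairness in resource allocation, Operations Research 72 (2024).

\bibitem{babaioff} M. Babaioff, U. Feige, N. Manaker Morag, Truthful-in-expectation mechanisms for MMS approximation, arXiv:2604.27211 (2026).

\bibitem{echenique} F. Echenique, A. Erlanson, A. Vakarova, Fairness and incentives in combinatorial assignment, arXiv:2611.31557 (2026).

\bibitem{beck} J. Beck, T. Fiala, ``Integer-making'' theorems, Discrete Applied Mathematics 3 (1981).

\bibitem{hartmann} M. Hartmann, Cutting planes and the complexity of the integer hull, Ph.D. thesis, Cornell University, 1989.

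\bibitem{eisenbrand} F. Eisenbrand, C. Hunkenschr\"oder, K.-M. Klein, Faster algorithms for integer programs with block structure, in: ICALP, 2018.

\end{thebibliography}
\end{document}
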